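# Farsighted Stackelberg Equilibria of Quadratic Signaling Games with Channel Combining: A Sharp Threshold for Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-stage quadratic signaling game in which a scalar Gauss–Markov source is encoded for a Gaussian channel with noiseless feedback. The decoder observes a convex combination of the channel output and a noisy measurement of the source. Sarıtaş, Stavrou, Thobaben and Skoglund showed that the Stackelberg equilibrium is linear when both players are myopic. Here both players minimize their total cost over the horizon, and all Borel encoders are allowed. In the time-invariant game with source coefficient $\beta$, we prove that a linear equilibrium is guaranteed for all horizons, variances and power prices if and only if $|\beta|\le1$. More precisely, let $\vartheta$ be the normalized price of power. The equilibrium is unique and linear whenever $\vartheta\beta^2\le1$ or $\vartheta\ge1$. For every $|\beta|>1$ and every $\vartheta$ with $\beta^{-2}<\vartheta\le(1-\beta^{-2})/\ln\beta^2$, there are games, with long horizons and small source variances, in which a nonlinear encoder beats all affine ones. For time-varying games we give an explicit sufficient condition for a unique linear equilibrium. Finally, for fixed time-invariant parameters and any $\beta$, a constant-gain linear encoder is optimal in the long-horizon limit, and we give the limiting cost in closed form.

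## I. Introduction

A sender who reports on a process with memory affects all later estimates with each message. A sender who looks only at the current stage ignores this effect. One who looks ahead may spend more power early. It may also send messages that are useless now and become useful once the receiver has made further measurements of its own. We ask when such messages pay off.

We consider the game with channel combining introduced in [1]. An encoder commits to a strategy. A decoder then decides how to mix the encoder's noisy message with a noisy measurement of the source, and how to estimate the source from the mixture. The following comments describe the problem.

- The multi-stage equilibrium theorem of [1, Theorem IV.3] assumes myopic players, who optimize one stage at a time. We call the players *farsighted* when they minimize the cost of the whole horizon.
- With myopic players, each stage inherits a Gaussian prior from the previous one. A farsighted encoder can make the prior non-Gaussian on purpose.
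- The measurement channel carries the decoder's prediction error at no charge to the encoder. A larger error variance therefore acts as free transmit power, and the usual argument for linear optimality breaks down.

### A. Motivational Example

A battery-powered sensor reports a drifting quantity to a monitoring station. The station has a coarse instrument of its own and merges the two analog signals before sampling. The sensor's designer must divide the battery's energy over the mission and decide whether a linear modulator suffices. With constant parameters, our results show that it suffices whenever the dynamics are stable or marginally stable. For unstable dynamics, it can be better to send an incomplete digital description early and let the station's instrument supply the missing part later.

### B. Related Literature

Strategic information transmission goes back to Crawford and Sobel [2], and its version with sender commitment to Kamenica and Gentzkow [3]. Quadratic Gaussian signaling with a fixed bias is treated in [4]. When the decoder has no measurement of its own, Sarıtaş, Yüksel and Gezici [5] proved that the multi-stage Stackelberg equilibrium is linear for scalar Gauss–Markov sources. The underlying team result is due to Bansal and Başar [6]. We follow [7] in using entropy powers to handle non-Gaussian posteriors.

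The closest work is [1], which adds the measurement channel and the combining ratio. It solves the single-stage and myopic multi-stage games, and it names hard power constraints and the steady state as open extensions. For a fixed combining ratio, a single stage is a state amplification problem in the sense of [8].

A different model lets the decoder keep the message and the side information separately. Linear policies for that model are studied in [9]. Lev and Khina [10], [11] derive lower bounds and improve on linear policies with modulo mappings, building on [12]. That improvement is already present in a single stage. In the combining model a single stage is linear [1], so any gain from nonlinearity must come from the dynamics. Recently, Li and Kim [13] showed that linear policies optimize a directed-information lower bound with side information. Their result concerns that bound, whereas ours concern the cost achieved over a given noisy channel.

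Our nonlinear encoder combines three known ideas: binning against side information [14], covering by random translates [15], and thresholding of sparse signals at the level $\sqrt{2\ln B}$ [16]. To our knowledge, the thresholds obtained below are new.

### C. Contributions

- (i) For time-varying games satisfying an explicit condition, we prove that the farsighted Stackelberg equilibrium is unique and linear, and we characterize its powers (Theorem III.2). The condition holds if $|\beta_t|\le1$ and the measurement noise variance is nonincreasing. In that case we also solve the estimation problem under hard power constraints (Corollary III.1).
- (ii) For time-invariant games, we prove that linearity is guaranteed exactly when $|\beta|\le1$. For each $|\beta|>1$, we show that $\beta^{-2}$ is exactly the normalized price at which the guarantee first fails (Theorem IV.1).
- (iii) We show that, outside the condition in (i), affine encoders can lose an arbitrarily large factor (Proposition IV.1).
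- (iv) For time-invariant games and every $\beta$, we find the long-run optimal cost in closed form (Theorem V.1). The myopic equilibrium can exceed it by an arbitrarily large factor.

Section II sets up the game. Sections III, IV and V treat time-varying games, time-invariant games and the steady state. Section VI concludes, and the proofs are in the appendices.

**Notations:** Source, noise and signal variables are bold. We write $\mathbf x^t=(\mathbf x_0,\dots,\mathbf x_t)$ and $\mathbb N_0^n=\{0,\dots,n\}$. Logarithms are natural, and $h$ denotes differential entropy.

## II. System Model and Problem Formulation

### A. System Model

For $t\in\mathbb N_0^n$, the source and the decoder's input $\mathbf r_t$ are given by

$$
\mathbf x_{t+1}=\beta_t\mathbf x_t+\mathbf n_t,\qquad \mathbf y_t=\mathbf m_t+\mathbf v_t,\qquad \mathbf z_t=\mathbf x_t+\mathbf w_t,\qquad \mathbf r_t=\alpha_t\mathbf y_t+(1-\alpha_t)\mathbf z_t .
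$$

The variables $\mathbf x_0,\mathbf n_t,\mathbf v_t,\mathbf w_t$ are independent centered Gaussians with positive variances. An encoder is a sequence of Borel maps $\mathbf m_t=\gamma^e_t(\mathbf x^t,\mathbf r^{t-1})$. It is *affine* if all these maps are affine. A decoder consists of constants $\alpha_t\in[0,1]$ and Borel maps $\hat{\mathbf x}_t=\gamma_t^d(\mathbf r^t)$.

Given biases $b_t\in\mathbb R$ and prices $\theta_t>0$, the costs are

$$
J^d=\frac1{n+1}\sum_{t=0}^n\mathbf E[(\mathbf x_t-\hat{\mathbf x}_t)^2],\qquad 
J^e=\frac1{n+1}\sum_{t=0}^n\mathbf E[(\mathbf x_t-\hat{\mathbf x}_t-b_t)^2+\theta_t\mathbf m_t^2].
$$

We abbreviate

$$
a_t=\beta_t^2,\quad q_t=\sigma_{\mathbf n_t}^2,\quad W_t=\sigma_{\mathbf w_t}^2,\quad c_t=\theta_t\sigma_{\mathbf v_t}^2,\quad p_t=\mathbf E[\mathbf m_t^2]/\sigma_{\mathbf v_t}^2,
$$

with the conventions $a_{-1}=0$ and $q_{-1}=\sigma^2_{\mathbf x_0}$. The prediction and filtering errors are

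$$
S_t=\mathbf E[(\mathbf x_t-\mathbf E[\mathbf x_t|\mathbf r^{t-1}])^2],\qquad D_t=\mathbf E[(\mathbf x_t-\mathbf E[\mathbf x_t|\mathbf r^{t}])^2].
$$

For all strategies, $S_t=a_{t-1}D_{t-1}+q_{t-1}$.

### B. Preliminaries

We use three classical facts [17, Chs. 8, 9 and 17].

- **(F1)** A random variable $X$ with a density satisfies $e^{2h(X)}\le2\pi e\,\mathbf E[X^2]$.
- **(F2)** If $X$ and $Y$ are independent and have densities and finite variances, then $e^{2h(X+Y)}\ge e^{2h(X)}+e^{2h(Y)}$.
- **(F3)** Fix $P>0$ and a rate $\kappa<\frac12\ln(1+P)$. On the Gaussian channel with unit noise variance, there are codes of length $\ell$ with any number $M\le e^{\kappa\ell}$ of codewords, each of energy at most $\ell P$, whose maximal error probability tends to zero as $\ell\to\infty$.

For a power profile $p\in[0,\infty)^{n+1}$, define

$$
\bar S_t=a_{t-1}\bar D_{t-1}+q_{t-1},\qquad \bar D_t=\frac{\bar S_t}{1+p_t+\bar S_t/W_t},\qquad F(p)=\sum_{t=0}^n\bar D_t. \tag{1}
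$$

The *linear pair with profile $p$* is

$$
\mathbf m_t=A_t(\mathbf x_t-\bar{\mathbf x}_t),\qquad A_t=\sqrt{\frac{\sigma^2_{\mathbf v_t}p_t}{\bar S_t}},\qquad \alpha_t=\frac{A_tW_t}{A_tW_t+\sigma^2_{\mathbf v_t}}. \tag{2}
$$

Here $\bar{\mathbf x}_t$ is the linear function of $\mathbf r^{t-1}$ given by the Kalman predictor for these gains and ratios, and $\hat{\mathbf x}_t$ is the Kalman estimate. As in [1], this pair has powers $p_t$ and errors $S_t=\bar S_t$, $D_t=\bar D_t$.

**Proposition II.1.** *Every encoder has a best response, that is, a decoder minimizing $J^d$. The best response to the encoder in (2) is the decoder in (2), and it is unique up to null sets.*

*Proof:* See Appendix A.

### C. Problem Formulation

A *Stackelberg equilibrium* consists of an encoder that minimizes $J^e$, given that the decoder plays a best response, together with that response. Our results hold for every rule that breaks ties among best responses. Uniqueness refers to the ratios $\alpha_t$ and to the messages and estimates up to null sets.

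A best response outputs conditional means, so the bias separates as in [1], [4]:

$$
(n+1)J^e=\sum_{t=0}^n(D_t+c_tp_t)+\sum_{t=0}^nb_t^2. \tag{3}
$$

We may therefore restrict attention to strategies with finite powers.

## III. Multi-Stage Stackelberg Equilibrium

We first record what the channel permits under arbitrary strategies. Let $N_t=(2\pi e)^{-1}e^{2h(\mathbf x_t|\mathbf r^t)}$ be the posterior entropy power.

**Lemma III.1.** *For all strategies with finite powers, $0<N_t\le D_t$ and*

$$
\frac{a_{t-1}N_{t-1}+q_{t-1}}{N_t}\le1+p_t+\frac{S_t}{W_t}. \tag{4}
$$

*If equality holds in (4) at stage $t$, then $\mathbf m_t=A_t(\mathbf x_t-\mathbf E[\mathbf x_t|\mathbf r^{t-1}])$ almost surely for some $A_t\ge0$, and $\alpha_t$ is related to $A_t$ as in (2).*

*Proof:* See Appendix B.

The left side of (4) involves the previous entropy power, while the right side involves the previous variance. A non-Gaussian posterior thus relaxes the constraint at the next stage. To measure what this is worth, define backward in time

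$$
\lambda_n(p)=\frac{\bar D_n^2}{\bar S_n},\qquad \lambda_t(p)=\frac{\bar D_t^2}{\bar S_t}\left(1+\frac{a_t(1+p_{t+1})\lambda_{t+1}(p)}{\bar S_{t+1}}\right), \tag{5}
$$

and put

$$
\Lambda_t=\frac{n-t+1}{n-t+4}\,\max_{t\le s\le n}W_s .
$$

**Theorem III.1.**

*(i) For every profile $p$, we have $\lambda_t(p)=-\partial F/\partial p_t$ and $0<\lambda_t(p)\le\Lambda_t$.*

*(ii) Let $\bar p$ be a profile such that $a_{t-1}\lambda_t(\bar p)\le W_t$ for $t=1,\dots,n$. Then all strategies with finite powers satisfy*

$$
\sum_{t=0}^nD_t\ \ge\ F(\bar p)-\sum_{t=0}^n\lambda_t(\bar p)(p_t-\bar p_t). \tag{6}
$$

*Equality holds if and only if the messages and ratios are those of the linear pair with profile $\bar p$.*

*Proof:* See Appendix C.

The bound in (i) is what makes (ii) usable. It says that the marginal value of power never exceeds the largest remaining measurement noise variance, whatever the source, the horizon and the profile.

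**Corollary III.1.** *Suppose $a_{t-1}\Lambda_t\le W_t$ for $t=1,\dots,n$. Then $F$ is strictly convex. Under the hard constraints $p_t\le\bar p_t$, the least total estimation error over all Borel strategies is $F(\bar p)$, and only the linear pair with profile $\bar p$ attains it.*

Indeed, (6) then holds for every $\bar p$. Applied to linear pairs, it shows that $F$ lies strictly above its tangent planes away from the point of tangency. The second claim follows from $\lambda_t>0$.

**Theorem III.2.** *Suppose that*

$$
\beta_{t-1}^2\min\{\theta_t\sigma^2_{\mathbf v_t},\ \Lambda_t\}\le\sigma^2_{\mathbf w_t},\qquad t=1,\dots,n. \tag{7}
$$

*Then the system*

$$
p_t\ge0,\qquad \lambda_t(p)\le c_t,\qquad p_t\,(c_t-\lambda_t(p))=0,\qquad t\in\mathbb N_0^n, \tag{8}
$$

*has exactly one solution $p^*$. The linear pair with profile $p^*$ is the unique Stackelberg equilibrium, and*

$$
J^{e,*}=\frac1{n+1}\Big(F(p^*)+\sum_{t=0}^n(c_tp_t^*+b_t^2)\Big).
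$$

*The encoder is silent at all stages if and only if $\lambda_t(0)\le c_t$ for all $t$.*

*Proof:* See Appendix D.

**Remark III.1.** Condition (7) holds for all prices and all other variances if $|\beta_t|\le1$ and $\sigma^2_{\mathbf w_t}$ is nonincreasing. It also holds once the measurement noise is large enough, in agreement with [5]. The myopic rule of [1, Theorem IV.3] is obtained from (8) by deleting the second term in the parentheses of (5).

## IV. Time-Invariant Games: The Threshold for Linearity

In this section and the next, unless stated otherwise, the parameters $\beta,\theta,b,\sigma_{\mathbf n}^2,\sigma_{\mathbf v}^2,\sigma_{\mathbf w}^2$ do not depend on $t$. The initial variance $\sigma^2_{\mathbf x_0}$ is arbitrary. The normalized price of power is

$$
\vartheta=\theta\sigma_{\mathbf v}^2/\sigma_{\mathbf w}^2=c/W .
$$

The following is our main result.

**Theorem IV.1.**

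*(i) If $\vartheta\beta^2\le1$, or $n\beta^2\le n+3$, or $\vartheta\ge1$, then the Stackelberg equilibrium is unique and is a linear pair. If $\vartheta\ge1$, the encoder is silent.*

*(ii) Fix $\beta,\theta,\sigma_{\mathbf v}^2,\sigma_{\mathbf w}^2$ with $|\beta|>1$ and*

$$
\frac1{\beta^2}<\vartheta\le\frac{1-\beta^{-2}}{\ln\beta^2}. \tag{9}
$$

*There is $\delta>0$ such that, for every sufficiently large $n$, there is $\sigma^2>0$ with the following property. In the game with $\sigma^2_{\mathbf x_0}=\sigma^2_{\mathbf n}=\sigma^2$, some encoder has a cost $J^e$ at least $\delta$ below that of every affine encoder. In particular, no affine encoder is part of a Stackelberg equilibrium.*

*Proof:* See Appendices E and F.

The interval (9) is nonempty for every $|\beta|>1$, because $\beta^2-1>\ln\beta^2$. This gives the dichotomy.

**Corollary IV.1.** *All time-invariant games with source coefficient $\beta$ have a linear Stackelberg equilibrium if and only if $|\beta|\le1$.*

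**Remark IV.1.** The encoder in (ii) works as follows. While the source is still too small to be measured, the encoder describes its future value digit by digit. In each group of $B$ digits, it leaves the position of one correction unspecified. With unit noise variances, this saves about $2\theta\ln B$ in energy cost per group. The decoder finds the correction through its own measurements, once the instability has amplified it to about $\sqrt{2\ln B}$ noise standard deviations. The error accumulated until then is about $2\beta^{-2}\ln B$. The trade is profitable when $\theta>\beta^{-2}$.

**Remark IV.2.** In [1, Theorem IV.2], the recursion (1) is presented as a lower bound on the average estimation error. Its proof evaluates $h(\mathbf x_t|\mathbf r^{t-1})$ as a Gaussian entropy. This is valid when the earlier stages are linear, as they are for myopic players. Corollary III.1 gives a condition under which a bound of this form holds for all encoders. Theorem IV.1(ii) shows that it can fail otherwise.

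Outside (7), the loss of affine encoders can be arbitrarily large. The second example below also shows that $|\beta_t|\le1$ alone is not enough in time-varying games.

**Proposition IV.1.** *Let $0<\varepsilon<1$ and $b_t=0$. Each of the following classes contains a game in which all affine encoders have $J^e\ge1/10$, while some encoder has $J^e\le6\varepsilon$:*

*(a) time-invariant games with $n=1$;*

*(b) time-varying games with $\beta_t=1$ for all $t$.*

*Proof:* See Appendix G.

## V. Steady-State Equilibrium

In Theorem IV.1(ii), the source variances shrink as the horizon grows. If all parameters are held fixed, the advantage of nonlinear encoders vanishes in the limit. Define

$$
\pi(D)=(aD+q)\Big(\frac1D-\frac1W\Big)-1,\qquad D>0 .
$$

This is the power that holds the error in (1) at the level $D$. It is strictly decreasing and has a unique root $D^\circ$. Put

$$
D^*=\begin{cases}\min\Big\{D^\circ,\ \sqrt{\dfrac{cq}{1-ca/W}}\Big\},& ca<W,\\[2mm] D^\circ,& ca\ge W,\end{cases}\qquad\quad p^*=\pi(D^*).
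$$

**Theorem V.1.** *Fix a time-invariant game with any $\beta$. As $n\to\infty$, the infimum of $J^e$ over all Borel encoders, under best responses, converges to*

$$
J^e_\infty=D^*+cp^*+b^2 .
$$

*The linear pair with the constant gain $A=\sqrt{\sigma^2_{\mathbf v}p^*/(aD^*+q)}$ has the same limiting cost.*

*Proof:* See Appendix H.

**Remark V.1.** Let $0<\varepsilon\le1/4$, and take $\beta=\sigma^2_{\mathbf v}=\sigma^2_{\mathbf w}=1$, $b=0$, $\theta=\sigma^2_{\mathbf x_0}=\varepsilon$ and $q=\varepsilon^2/(1+\varepsilon)$. The myopic encoder of [1] sees $S_t=\varepsilon$ at every stage, never transmits, and pays $\varepsilon/(1+\varepsilon)$. Theorem V.1 gives

$$
J^e_\infty=2\sqrt{cq(1-c)}-cq\le2\varepsilon^{3/2}.
$$

The ratio of the two costs is unbounded as $\varepsilon\to0$.

## VI. Conclusion

We removed the assumption of myopic players from the multi-stage Stackelberg game with channel combining. For time-invariant games, linearity is guaranteed exactly when $|\beta|\le1$. For unstable sources, the guarantee holds up to the normalized price $\beta^{-2}$, fails immediately above it, and holds again from price $1$ onward.

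We have not classified the prices between $(1-\beta^{-2})/\ln\beta^2$ and $1$. We have also not identified the optimal encoder in the games where affine encoders fail. These questions, and vector sources, remain open.

## Appendix A: Proof of Proposition II.1

Fix an encoder, and let $s_t^2=\alpha_t^2\sigma^2_{\mathbf v_t}+(1-\alpha_t)^2W_t>0$. Write $\varphi_s$ for the $\mathcal N(0,s^2)$ density. The joint density of $(\mathbf x^n,\mathbf r^n)$ is the density of $\mathbf x^n$ multiplied by

$$
\prod_{t=0}^n\varphi_{s_t}\big(r_t-\alpha_t\gamma_t^e(x^t,r^{t-1})-(1-\alpha_t)x_t\big).
$$

It is pointwise continuous in $\alpha=(\alpha_0,\dots,\alpha_n)$. By Scheffé's lemma, the joint law is continuous in total variation. Hence the minimum mean-square error of any bounded truncation of $\mathbf x_t$ is continuous in $\alpha$.

Truncation changes the root of this error by at most the $L^2$ truncation error, which does not depend on $\alpha$. So each $D_t$ is continuous on the compact set $[0,1]^{n+1}$, and a best response exists.

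For the encoder (2) and arbitrary ratios, the decoder can add the known quantity $\alpha_tA_t\bar{\mathbf x}_t$ to $\mathbf r_t$. The result is a linear observation of $\mathbf x_t$ in independent Gaussian noise, with precision

$$
\frac{(\alpha_tA_t+1-\alpha_t)^2}{s_t^2}\le\frac{A_t^2}{\sigma^2_{\mathbf v_t}}+\frac1{W_t}.
$$

By the Cauchy–Schwarz inequality, equality holds only for the ratio in (2). The Kalman error at stage $t$ is strictly decreasing in the precision at stage $t$ and nonincreasing in the earlier precisions. This proves uniqueness. ∎

## Appendix B: Proof of Lemma III.1

Fact (F1), applied to the estimation error, gives $N_t\le D_t$. For $t\ge1$, apply (F2) conditionally on each value of $\mathbf r^{t-1}$, and average using the convexity of $u\mapsto\ln(a_{t-1}e^u+q_{t-1})$. This gives

$$
(2\pi e)^{-1}e^{2h(\mathbf x_t|\mathbf r^{t-1})}\ge a_{t-1}N_{t-1}+q_{t-1}. \tag{10}
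$$

For $t=0$, (10) is an equality.

Let $\mathbf e=\mathbf x_t-\mathbf E[\mathbf x_t|\mathbf r^{t-1}]$, $k=\alpha_t\sigma_{\mathbf v_t}/s_t$ and $l=(1-\alpha_t)\sigma_{\mathbf w_t}/s_t$, so that $k^2+l^2=1$. Up to a function of $\mathbf r^{t-1}$, we have $\mathbf r_t/s_t=\mathbf u+\mathbf g$, where

$$
\mathbf u=k\,\mathbf m_t/\sigma_{\mathbf v_t}+l\,\mathbf e/\sigma_{\mathbf w_t}
$$

and $\mathbf g$ is standard normal and independent of $(\mathbf x^t,\mathbf r^{t-1})$. By (F1) and the Cauchy–Schwarz inequality,

$$
I(\mathbf x_t;\mathbf r_t|\mathbf r^{t-1})\le h(\mathbf u+\mathbf g)-h(\mathbf g)\le\tfrac12\ln(1+\mathbf E[\mathbf u^2])\le\tfrac12\ln(1+p_t+S_t/W_t).
$$

Together with (10), this gives $N_t>0$ and (4).

Equality in (4) forces equality in the Cauchy–Schwarz step, so $l\,\mathbf m_t/\sigma_{\mathbf v_t}=k\,\mathbf e/\sigma_{\mathbf w_t}$ almost surely. Since $S_t>0$, we must have $l>0$. Thus $\mathbf m_t=A_t\mathbf e$ with $A_t=\alpha_t\sigma^2_{\mathbf v_t}/((1-\alpha_t)W_t)$, which is the relation in (2). ∎

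## Appendix C: Proof of Theorem III.1

*(i)* From (1),

$$
\frac{\partial\bar D_t}{\partial p_t}=-\frac{\bar D_t^2}{\bar S_t},\qquad \frac{\partial\bar D_t}{\partial\bar S_t}=\frac{(1+p_t)\bar D_t^2}{\bar S_t^2}.
$$

The chain rule shows that $-\partial F/\partial p_t$ satisfies (5). Positivity is clear.

Put $\mu_t=(1+p_t)\lambda_t$ and $\mu_{n+1}=0$. We have $(1+p_t)\bar D_t/\bar S_t=1-\bar D_t/W_t$ and $a_t\bar D_t\le\bar S_{t+1}$. Hence (5) gives

$$
\mu_t\le\Big(1-\frac{\bar D_t}{W_t}\Big)(\bar D_t+\mu_{t+1}). \tag{11}
$$

Let $\bar W=\max_{t\le s\le n}W_s$, $y=\bar D_t/\bar W\in(0,1)$ and $k=n-t$. Suppose inductively that $\mu_{t+1}\le\bar Wk/(k+3)$, which is true for $t=n$. Then

$$
\frac{\mu_t}{\bar W}\le(1-y)\Big(y+\frac k{k+3}\Big)\le\Big(\frac{2k+3}{2k+6}\Big)^2\le\frac{k+1}{k+4}.
$$

The second inequality is the arithmetic–geometric mean inequality. The third follows from $4(k+3)^2(k+1)-(2k+3)^2(k+4)=3k$. Thus $\lambda_t\le\mu_t\le\Lambda_t$.

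*(ii)* Evaluate $\lambda_t,\bar S_t,\bar D_t$ at $\bar p$. Put $\omega_t=1-a_t\lambda_{t+1}/W_{t+1}$ for $t<n$, and $\omega_n=1$. By hypothesis, $\omega_t\ge0$. Define

$$
\Phi(N)=\sum_{t=0}^n\Big[\omega_tN_t+\lambda_t\frac{a_{t-1}N_{t-1}+q_{t-1}}{N_t}-\lambda_t\Big(1+\frac{q_{t-1}}{W_t}\Big)\Big].
$$

Bound each $p_t$ from below by (4), substitute $S_t=a_{t-1}D_{t-1}+q_{t-1}$, and collect the coefficients of $D_t$. We obtain

$$
\sum_{t=0}^n(D_t+\lambda_tp_t)\ge\Phi(N)+\sum_{t=0}^n\omega_t(D_t-N_t)\ge\Phi(N). \tag{12}
$$

In the variables $\ln N_t$, the function $\Phi$ is a constant plus a nonnegative combination of exponentials of linear forms. The terms $\lambda_tq_{t-1}/N_t$ make it strictly convex. At $N=\bar D$,

$$
\frac{\partial\Phi}{\partial N_t}=1+a_t\lambda_{t+1}\Big(\frac1{\bar D_{t+1}}-\frac1{W_{t+1}}\Big)-\frac{\lambda_t\bar S_t}{\bar D_t^2},
$$

where the middle term is absent for $t=n$. This vanishes by (5), since $1/\bar D_{t+1}-1/W_{t+1}=(1+\bar p_{t+1})/\bar S_{t+1}$. So $\bar D$ is the unique minimizer of $\Phi$. Substituting (1) gives $\Phi(\bar D)=F(\bar p)+\sum_t\lambda_t\bar p_t$, which proves (6).

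The linear pair with profile $\bar p$ attains equality. Conversely, equality in (6) forces $N=\bar D$ and equality in (4) at every stage. By Lemma III.1 and induction on $t$, the messages and ratios are those of a linear pair. All variables are then jointly Gaussian, so $D_t=N_t=\bar D_t$ and $S_t=\bar S_t$. Equality in (4) now gives $p=\bar p$. ∎

## Appendix D: Proof of Theorem III.2

The function $F(p)+\sum_tc_tp_t$ is smooth and coercive on $[0,\infty)^{n+1}$, so it has a minimizer. By Theorem III.1(i), its first-order conditions are (8).

Let $p^*$ be any solution of (8), and write $\lambda_t=\lambda_t(p^*)$. Then $\lambda_t\le\min\{c_t,\Lambda_t\}$, so (7) implies the hypothesis of Theorem III.1(ii). For all strategies,

$$
\sum_t(D_t+c_tp_t)\ge\sum_t(D_t+\lambda_tp_t)\ge F(p^*)+\sum_t\lambda_tp_t^*=F(p^*)+\sum_tc_tp_t^* . \tag{13}
$$

Equality holds throughout exactly for the linear pair with profile $p^*$. In particular, (8) cannot have two solutions.

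By (3), no encoder can do better than the value in (13), and only this pair attains it. By Proposition II.1, the decoder of this pair is the best response to its encoder. The pair is therefore the unique equilibrium. The last claim of the theorem is (8) at $p=0$. ∎

## Appendix E: Proof of Theorem IV.1(i)

If $\vartheta\beta^2\le1$, then (7) holds. If $n\beta^2\le n+3$, then (7) holds because $\Lambda_t\le Wn/(n+3)$ for $t\ge1$. Theorem III.2 applies in both cases.

Now let $c\ge W$. If $a\le1$, then Theorem III.2 applies and $\lambda_t(0)\le W\le c$, so the encoder is silent. Assume $a>1$. Let $S_t^\circ,D_t^\circ$ be the sequences (1) for $p=0$, continued to all $t\ge0$. The map $S\mapsto aSW/(S+W)+q$ is increasing, so $S_t^\circ$ is monotone. By (3) and Proposition II.1, it suffices to show that the linear pair with profile $0$ is the unique minimizer of $\sum_t(D_t+cp_t)$.

*Case 1: $S_t^\circ$ is nonincreasing.* Then $aD_t^\circ<S_t^\circ$, which means that $y=D_t^\circ/W>1-1/a$. If $\mu_{t+1}\le W/a$, then (11) gives

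$$
\frac{\mu_t}W\le(1-y)\Big(y+\frac1a\Big)=\frac1a+y\Big(1-y-\frac1a\Big)\le\frac1a .
$$

By backward induction, $\lambda_t(0)\le W/a\le c$ for all $t$. Theorem III.1(ii) applies with $\bar p=0$, and (13) gives the claim.

*Case 2: $S_t^\circ$ is nondecreasing.* Then $D_t^\circ$ is nondecreasing too. Fix any strategies, and define $\tilde S_t,\tilde D_t,\tilde N_t$ as before, but conditioning on the separate histories of $\mathbf y$ and $\mathbf z$. Then $\tilde D_t\le\min\{D_t,D_t^\circ\}$.

Given these histories, the information that $(\mathbf y_t,\mathbf z_t)$ carries about $\mathbf x_t$ is at most the sum of the two conditional output entropies minus $h(\mathbf v_t)+h(\mathbf w_t)$. The argument of Appendix B therefore gives

$$
\frac{a_{t-1}\tilde N_{t-1}+q_{t-1}}{\tilde N_t}\le(1+p_t)\Big(1+\frac{\tilde S_t}W\Big). \tag{14}
$$

Put $G_t=D_t^\circ-\tilde D_t\ge0$ and $U_t=\ln(D_t^\circ/\tilde N_t)$. Since $\tilde N_t\le\tilde D_t$ and $D_t^\circ\le W$,

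$$
U_t\ge G_t/D_t^\circ\ge G_t/W .
$$

For $t\ge1$, let $\kappa=aD_{t-1}^\circ/S_t^\circ\in(0,1)$. By convexity of the exponential,

$$
\frac{a\tilde N_{t-1}+q}{S_t^\circ}=\kappa e^{-U_{t-1}}+1-\kappa\ge e^{-\kappa U_{t-1}} .
$$

Also $\tilde S_t=S_t^\circ-aG_{t-1}$. Taking logarithms in (14), we get

$$
U_t\le\kappa U_{t-1}-\frac{aG_{t-1}}{W+S_t^\circ}+\ln(1+p_t).
$$

Now $a/(W+S_t^\circ)=\kappa D_t^\circ/(WD_{t-1}^\circ)\ge\kappa/W$, and $U_{t-1}-G_{t-1}/W\ge0$. Hence

$$
U_t\le U_{t-1}-G_{t-1}/W+\ln(1+p_t).
$$

Sum these inequalities, using $U_0\le\ln(1+p_0)$ and $U_n\ge G_n/W$. This gives $\sum_tG_t\le W\sum_t\ln(1+p_t)$, and therefore

$$
\sum_t(D_t+cp_t)\ge\sum_tD_t^\circ+\sum_t\big(cp_t-W\ln(1+p_t)\big).
$$

The last sum is positive unless $p=0$. If $p=0$, Proposition II.1 shows that only $\alpha=0$ attains $\sum_tD_t^\circ$. ∎

## Appendix F: Proof of Theorem IV.1(ii)

Both bounds below are unchanged, apart from a common factor, when the source and the channel input are rescaled. We therefore take $\sigma_{\mathbf v}=\sigma_{\mathbf w}=1$, so that $\theta=c=\vartheta$. Write $a=\beta^2>1$ and $d=1-1/a$.

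For an integer $T\le n$, to be chosen below, set

$$
t_0=n-T,\qquad \sigma^2=(a-1)a^{-t_0-1}.
$$

Then $\operatorname{Var}(\mathbf x_t)=\sigma^2(a^{t+1}-1)/(a-1)\le a^{t-t_0}$. By (3), it is enough to compare values of $\sum_t(D_t+\theta p_t)$.

**Step 1: Affine encoders.** With an affine encoder and any ratios, all variables are jointly Gaussian, so $N_t=D_t$. Then (4) gives

$$
D_t\ge\frac{S_t}{1+p_t+S_t}. \tag{15}
$$

Define $\check S_0=\sigma^2$, $\check D_t=\check S_t/(1+p_t+\check S_t)$ and $\check S_{t+1}=a\check D_t$. By induction, $D_t\ge\check D_t$, $\check S_t\le a-1$ and $\check D_t\le d$.

By convexity, $-\ln(1-y)\le y(\ln a)/d$ for $0\le y\le d$. Since $\theta\le d/\ln a$,

$$
\theta\ln\frac{\check S_t}{\check D_t}=\theta\ln(1+p_t)-\theta\ln(1-\check D_t)\le\theta p_t+\check D_t .
$$

The sum over $t$ telescopes, and

$$
\sum_{t=0}^n(D_t+\theta p_t)\ge\theta\ln\frac{\sigma^2a^n}{\check D_n}\ge\theta\ln\frac{\sigma^2a^n}{d}=\theta T\ln a . \tag{16}
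$$

**Step 2: Constants.** Since $\theta>1/a$, we can fix $\eta\in(0,1/4)$ with

$$
\rho:=\theta(1-4\eta)^2-(1+\eta)^2/a>0 .
$$

Fix an integer $L$ with $\sum_{l\ge1}|\beta|^{-lL}\le\eta$. For $u>0$, put $B=\lceil e^{(1-4\eta)^2u^2/2}\rceil$ and

$$
\epsilon(u)=4du^2\sum_{l\ge0}a^l\Big[e^{-\eta^2u^2a^l/8}+Be^{-(1-3\eta)^2u^2a^l/2}\Big].
$$

Then $\epsilon(u)\to0$ as $u\to\infty$. Fix $u$ such that $\epsilon(u)\le1$ and $\rho u^2\ge4$. Finally, let $\epsilon_0=1/(\theta BL\ln a)$, and fix $P>0$ so small that $P<(1+\epsilon_0)\ln(1+P)$.

Let $H$ be a large integer, and put $K=HB$ and $T=KL$. All asymptotic notation below refers to $H\to\infty$ with the constants above fixed.

**Step 3: A sparse set.** Put $\nu_i=\sqrt d\,|\beta|^{-i}$, and $\Delta_k=u\nu_{kL}$ for $1\le k\le K+1$. Then

$$
\sum_{l>k}\Delta_l\le\eta\Delta_k,\qquad a^i\Delta_k^2=du^2a^{i-kL}. \tag{17}
$$

Split $\{1,\dots,K\}$ into $H$ groups of $B$ consecutive indices. Let $\mathcal A$ be the set of sums $\sum_{k=1}^{K+1}f_k\Delta_k$ in which $f_{K+1}\in[0,1]$ and $f_1,\dots,f_K\in\{0,1\}$, with exactly one $1$ in each group.

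By (17), this representation is unique. So $\mathcal A$ has Lebesgue measure $|\mathcal A|=B^H\Delta_{K+1}$, and $\mathcal A\subset[0,T]$ for large $H$. Let $M=\lceil T^2/|\mathcal A|\rceil\ge T$. Then

$$
2\ln M=T\ln a-2H\ln B+o(H). \tag{18}
$$

Let $\ell=\lceil2(1+\epsilon_0)(\ln M)/P\rceil$. By (F3), there are codes with $M$ codewords of length $\ell$ and energy at most $\ell P$ whose maximal error probability tends to zero. Fix an integer $R$ such that $\ell\le RT$ for all large $H$. Given $n$, we choose

$$
H=\Big\lfloor\frac n{(R+3)BL}\Big\rfloor,\qquad \tau=2T,
$$

so that $\tau+\ell\le t_0$.

**Step 4: The encoder.** Let $X=\beta^{t_0-\tau}\mathbf x_\tau$, which has variance at most $1$. Draw $V_1,\dots,V_M$ independently and uniformly from $[-2T,T]$. A fixed point of $[-T,T]$ lies in $V_j+\mathcal A$ with probability $|\mathcal A|/(3T)$. It therefore lies in none of these translates with probability at most $e^{-T/3}$.

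Hence there is a deterministic choice of $V_1,\dots,V_M$ whose translates cover $X$ with probability at least $1-e^{-T/3}-T^{-2}$. Fix such a choice.

The encoder finds the least $j$ with $X\in V_j+\mathcal A$, and takes $j=1$ if there is none. It sends codeword $j$ during stages $\tau,\dots,\tau+\ell-1$ and is otherwise silent. By (18) and the choices of $\epsilon_0$ and $B$,

$$
\theta\sum_tp_t\le\theta\ell P\le\theta T\ln a+H-\theta(1-4\eta)^2u^2H+o(H). \tag{19}
$$

This encoder ignores the feedback, so its powers do not depend on the decoder. It remains to exhibit one good decoder, since a best response has no larger total error.

**Step 5: A decoder.** For $t\le t_0$, take $\alpha_t=1$ and $\hat{\mathbf x}_t=0$. These stages contribute a total error of at most $1/d$. The decoder decodes the index, and we write $\hat V$ for the corresponding point. Let $\mathcal B$ be the event that $X$ is not covered or the index is decoded wrongly. Then $\Pr(\mathcal B)\to0$.

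For $t=t_0+i$ with $1\le i\le T$, take $\alpha_t=0$. Write $\mathbf x_{t_0+i}=\beta^iX+\mathbf e_i$. The variable $\mathbf e_i$ is a combination of $\mathbf n_\tau,\mathbf n_{\tau+1},\dots$. It is independent of $X$, and its variance is at most $a^{i-\tau-1}\le a^{-T}$. Form

$$
Y_i=\frac{\sum_{l=1}^i\beta^l\mathbf z_{t_0+l}}{\sum_{l=1}^ia^l}=X+\mathbf g_i .
$$

The variable $\mathbf g_i$ is centered Gaussian and independent of $X$. Its part coming from $\mathbf w$ has variance $d/(a^i-1)$. Its part coming from the $\mathbf e_l$ has standard deviation $O(a^{-T/2}\nu_i)$. So, for large $H$,

$$
\operatorname{Var}(\mathbf g_i)\le\nu_i^2/(1-\eta)^2\qquad\text{for }\sqrt T\le i\le T. \tag{20}
$$

At each stage $t_0+i$, the decoder makes a fresh sequence of decisions. For $k=1,\dots,\lfloor i/L\rfloor$, it sets $\hat f_k=1$ if

$$
Y_i-\hat V-\sum_{l<k}\hat f_l\Delta_l>(1-\eta)\Delta_k,
$$

and $\hat f_k=0$ otherwise. Let $\hat X_i=\hat V+\sum_k\hat f_k\Delta_k$. The estimate $\hat{\mathbf x}_{t_0+i}$ is the point of the interval $[\mathbf z_{t_0+i}-\Gamma,\ \mathbf z_{t_0+i}+\Gamma]$ nearest to $\beta^i\hat X_i$. Here $\Gamma\to\infty$ so slowly that $\Gamma^2\Pr(\mathcal B)\to0$ and $\Gamma^2=o(\sqrt T)$.

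**Step 6: The estimation error.** If $X$ is covered, write $X=V_j+\sum_kf_k\Delta_k$; otherwise put $f=0$. The digits $f_k$ are functions of $X$, so they are independent of $\mathbf g_i$. Let $\bar f_k=f_k$ for $k\le K$, and $\bar f_{K+1}=1$. Outside $\mathcal B$, there are two possibilities at stage $t_0+i$.

- All decisions are correct. By (17), $(X-\hat X_i)^2\le(1+\eta)^2\sum_{k:\,kL>i}\bar f_k\Delta_k^2$.
- The first wrong decision has index $k$. Then $|X-\hat X_i|\le2\Delta_k$. By (17), either $f_k=1$ and $\mathbf g_i\le-\eta\Delta_k$, or $f_k=0$ and $\mathbf g_i>(1-2\eta)\Delta_k$.

For $i\ge\sqrt T$ and $l=i-kL\ge0$, we have $\Delta_k/\nu_i=ua^{l/2}$. The Gaussian tail bound and (20) give

$$
\Pr(\mathbf g_i\le-\eta\Delta_k)\le e^{-\eta^2u^2a^l/8},\qquad \Pr(\mathbf g_i>(1-2\eta)\Delta_k)\le e^{-(1-3\eta)^2u^2a^l/2}.
$$

Multiply the squared errors by $a^i$ and sum, first over $i$ and then over $k$. Use (17), together with $\sum_{k\le K}f_k\le H$, $K=HB$ and $d\sum_{l\ge1}a^{-l}=1/a$. The result is

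$$
\sum_{\sqrt T\le i\le T}a^i\,\mathbf E\big[(X-\hat X_i)^2\,1_{\mathcal B^c}\big]\le(H+1)\frac{(1+\eta)^2u^2}a+H\epsilon(u). \tag{21}
$$

Since $\sum_i\operatorname{Var}(\mathbf e_i)\to0$, Minkowski's inequality shows that replacing $\beta^iX$ by $\mathbf x_{t_0+i}$ changes the left side by $o(H)$.

The projection in Step 5 does not increase the error when $|\mathbf w_t|\le\Gamma$, and the final error is always at most $\Gamma+|\mathbf w_t|$. Thus the stages with $i<\sqrt T$ contribute $O(\Gamma^2\sqrt T)=o(H)$. For $t>t_0$, the event $\mathcal B$ is independent of $\mathbf w_t$, so $\mathcal B\cup\{|\mathbf w_t|>\Gamma\}$ contributes $o(1)$ per stage. Altogether,

$$
\sum_tD_t\le H(1+\eta)^2u^2/a+H+o(H). \tag{22}
$$

**Step 7: Comparison.** Add (19) and (22), and use $\rho u^2\ge4$:

$$
\sum_t(D_t+\theta p_t)\le\theta T\ln a+2H-\rho u^2H+o(H)\le\theta T\ln a-H
$$

for large $H$. By (16) and (3), this encoder beats every affine encoder by at least $H/(n+1)$. For large $n$, this exceeds $\delta=1/(2(R+3)BL)$. ∎

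## Appendix G: Proof of Proposition IV.1

We use a modulo mapping as in [12]. In both games, $\sigma_{\mathbf v_t}=\sigma_{\mathbf w_1}=1$ and $\sigma_{\mathbf n_0}\le1$. Let $\xi=\beta_0\mathbf x_0$ and $\Delta\ge1$, and let $[\xi]\in[-\Delta/2,\Delta/2)$ be the remainder of $\xi$ modulo $\Delta$.

The encoder sends $\mathbf m_0=\Delta[\xi]$ and is then silent, so $p_0\le\Delta^4$. The decoder takes $\alpha_0=1$, $\alpha_1=0$ and $\hat{\mathbf x}_0=0$. At all later stages it outputs the point $\hat\xi$ of $\mathbf r_0/\Delta+\Delta\mathbb Z$ nearest to $\mathbf r_1$.

If $|\mathbf n_0+\mathbf w_1-\mathbf v_0/\Delta|<\Delta/2$, then $\hat\xi-\xi=\mathbf v_0/\Delta$. In any case, $|\hat\xi-\xi|\le|\mathbf n_0+\mathbf w_1|+\Delta/2$. So $\mathbf E[(\hat\xi-\xi)^2]\to0$ as $\Delta\to\infty$, uniformly in the law of $\xi$ and in $\sigma_{\mathbf n_0}\le1$. Fix $\Delta$ so that this error is at most $\varepsilon$, and put $\zeta=\varepsilon/\Delta^4$. As in Appendix F, a best response can only lower the cost of this encoder.

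For affine encoders, (4) gives

$$
1/D_t\le(1+p_t)/S_t+1/W_t. \tag{23}
$$

*(a)* Take $\sigma^2_{\mathbf x_0}=\sigma^2_{\mathbf n}=\varepsilon$, $\sigma_{\mathbf w}=1$ and $\theta=\zeta$. The modulo encoder has total cost at most $6\varepsilon$, for every $\beta$.

Suppose an affine encoder has $J^e<1/10$. Then $p_0,p_1\le1/\zeta$. By (23), $D_0\ge\varepsilon/(2+1/\zeta)$. Since $S_1\ge\beta^2D_0$, (23) gives $D_1\ge1/2$ once $\beta$ is large enough. This contradicts $J^e<1/10$.

*(b)* Take $\sigma^2_{\mathbf x_0}=1+1/\zeta$ and $q_t=\varepsilon/n$. Let $W_t=n$ for $t\ne1$, $\theta_0=\zeta(n+1)$, and $\theta_t=n+1$ for $t\ge1$. The modulo encoder has $J^e\le\sigma^2_{\mathbf x_0}/(n+1)+5\varepsilon$, which is at most $6\varepsilon$ for large $n$.

Suppose an affine encoder has $J^e<1/10$. Then $p_0\le1/\zeta$ and $\sum_{t\ge1}p_t\le1$. Iterating (23) with $S_t\ge D_{t-1}$ gives

$$
1/D_t\le e\Big(1+\sum_s1/W_s\Big)=3e<10
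$$

for every $t$. This contradicts $J^e<1/10$. ∎

## Appendix H: Proof of Theorem V.1

Put $\lambda=(a/W+q/D^{*2})^{-1}$ and $\omega=1-\lambda a/W=\lambda q/D^{*2}>0$. The definition of $D^*$ gives $\lambda\le c$, with equality if $p^*>0$.

Apply (4) at each stage. Use $D_t\ge N_t$, and $N_{t-1}/N_t\ge1+\ln N_{t-1}-\ln N_t$ for $t\ge1$. For all strategies,

$$
\begin{aligned}
\sum_{t=0}^n(D_t+cp_t)\ \ge\ &\sum_{t=1}^n\Big[\omega N_t+\frac{\lambda q}{N_t}+\lambda\Big(a-1-\frac qW\Big)\Big]\\
&+\lambda\Big[\frac{\sigma^2_{\mathbf x_0}}{N_0}+a\ln N_0\Big]+\lambda a\Big[\frac{N_n}W-\ln N_n\Big]-\lambda\Big(1+\frac{\sigma^2_{\mathbf x_0}}W\Big).
\end{aligned}
$$

The second line is bounded below by a constant that depends on neither $n$ nor the strategies. Each summand in the first line is minimized at $N_t=D^*$, where it equals $D^*+\lambda\pi(D^*)=D^*+cp^*$. By (3), the lower limit of the optimal cost is at least $J^e_\infty$.

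For the constant gain $A$, Proposition II.1 shows that the best response gives

$$
D_t=\Big(\frac1{aD_{t-1}+q}+\frac1W+\frac{A^2}{\sigma^2_{\mathbf v}}\Big)^{-1},\qquad t\ge1.
$$

As a function of $D_{t-1}\ge0$, the right side is nondecreasing, concave, bounded and positive at zero. Its iterates therefore converge to its unique fixed point. By the definitions of $\pi$ and $A$, this point is $D^*$. Hence $D_t\to D^*$ and $p_t=A^2S_t/\sigma^2_{\mathbf v}\to p^*$, and the average cost converges to $J^e_\infty$. ∎
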